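# Independent Flows in Randomized Almost-Linear Time for Lower-Truncated Transversal Polymatroids with d ≤ p or with Right Degrees at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract** A bipartite graph $(U,W;A)$ and integers $p,d$ determine a lower-truncated transversal polymatroid through the inequalities $x(X)\le p|\Gamma(X)|-d$. Imai solved greedy-type problems for one such polymatroid by network flows, in quadratic time for fixed $p$ and $d$. We solve the general minimum-cost independent-flow problem, with any number of these polymatroids at the entrances and exits, provided that each has $d\le p$ or has all degrees in $W$ at most two. For an input of size $m$ with polynomially bounded integer data, a Monte Carlo algorithm finds an exact optimum by $O(\log^2m)$ ordinary minimum-cost flow computations, hence in $m^{1+o(1)}$ time.

Under the same assumptions, we obtain the same time bound for weighted intersections, for sums, and for the principal partition of a pair of polymatroids. In particular, a maximum-weight common forest of two graphs with polynomially bounded integer weights can be found in almost-linear expected time. The matroid of plane skeletal structures is not covered.

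## Introduction

Many discrete systems are governed by counting conditions: a set of constraints must not outnumber the degrees of freedom it involves, less a constant. Imai [15] introduced the lower-truncated transversal polymatroids $P(p,d)$ to treat these conditions together, and reduced their fundamental functions to maximum flows. For the reduction of $P(p,d)$ by an integer bound $\alpha$ on every element, he found a maximum-weight independent vector in $O((\alpha+d)|A||U|)$ time. When $d\le p$, he found a base in $O((p+d)|A||W|)$ time.

His theorems also make Fujishige's independent-flow problem [12] solvable for these polymatroids, at the price of a flow computation for each evaluation of a fundamental function. His fast algorithms, however, concern a single polymatroid. He pointed out that they do not apply directly even to the sum of the rank functions of two graphs.

Greedy-type problems have since been accelerated considerably. For unions of forests of one graph, the algorithms of Gabow and Westermann [13] were followed by that of Arkhipov and Kolmogorov [1], which is almost linear for few forests. Fleischmann, Saranurak, Wang and Zhou [11] obtained almost-linear time for any number of forests, with costs, and they report independent work to the same effect. Chandrasekaran and Sagar [5] compute the principal partition of one graph in almost-linear time. For other values of $p$ and $d$ on graphs, see Deák and Madarasi [7].

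Less is known for two different polymatroids. For a maximum-weight common forest of two graphs with polynomially bounded weights, the best bound known to us is the $\tilde O(|E|\sqrt{|V|})$ of Gabow and Xu [14]; see also [3] for the unweighted problem.

In this paper we call $P(p,d)$ *admissible* if $d\le p$, or if every right vertex of the bipartite graph has degree at most two. We show that the entire minimum-cost independent-flow problem for admissible polymatroids, with polynomially bounded integer data, can be solved with high probability by $O(\log^2m)$ ordinary minimum-cost flows on $O(m\log m)$ arcs (Theorem 2.3). The total time is $m^{1+o(1)}$, with no polynomial dependence on $p$, $d$ or the capacities. For admissible polymatroids, this extends Imai's theorems from greedy-type problems to all independent-flow problems and replaces his quadratic bounds by almost-linear ones.

We deduce algorithms for weighted intersections and sums, and for the principal partition of a pair. For graphs, we obtain almost-linear algorithms for the intersection of two cycle matroids and for $k$-arc-connected orientations.

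Our method builds on the guide-tree iteration of Fleischmann, Li, Saranurak and Wang [10], as developed in [11]. The following ideas are theirs:

- keep spanning trees, and solve a flow relaxation determined by them;
- replace the trees at random, so that their expectations move toward the flow;
- isolate the optimum by perturbing the costs.

Our Theorems 2.1 and 2.2 are a self-contained counterpart of Lemmas 4.3 and 4.5 of [11], with direct sampling in place of flow rounding and tree packing. The problems solved in [11] intersect unions of cycle matroids with a partition matroid, and the optimum is recovered there by using the fact that it is a 0–1 vector. We allow tree constraints at both ends of an arbitrary capacitated network. A potential built from dual solutions shows that the relaxation itself eventually returns the exact optimum. The same kind of potential yields the principal partition.

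## 1. Preliminaries

### 1.1. Basic concepts of polymatroids

We write $x(X)=\sum_{e\in X}x(e)$, and $\chi_X$ for the characteristic vector of $X$. A *$\beta$-function* on $E$ is a nondecreasing submodular function $\mu$ with $\mu(\emptyset)=0$. We identify its polymatroid with the polytope
$$P(\mu)=\{x\in\mathbb R_+^E\mid x(X)\le\mu(X)\ \ (X\subseteq E)\}.$$

We use two theorems of Edmonds [8]. By the greedy theorem, the extreme points of $P(\mu)$ are exactly the vectors obtained from sequences $e_1,\dots,e_k$ of distinct elements by putting
$$x(e_i)=\mu(\{e_1,\dots,e_i\})-\mu(\{e_1,\dots,e_{i-1}\}),$$
and $x=0$ elsewhere. By the intersection theorem,
$$\max\{x(E)\mid x\in P(\mu_1)\cap P(\mu_2)\}=\min_{X\subseteq E}\{\mu_1(X)+\mu_2(E-X)\}.$$

The following fact is standard.

**Lemma 1.1.** Let $E$ be the disjoint union of sets $E_u$ $(u\in U)$, and put $\mu'(X)=\mu(\bigcup_{u\in X}E_u)$. Then the map $z\mapsto(z(E_u))_{u\in U}$ sends $P(\mu)$ onto $P(\mu')$.

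**Proof:** The image is convex and is contained in $P(\mu')$. The extreme point of $P(\mu')$ given by $u_1,\dots,u_k$ is the image of the extreme point of $P(\mu)$ obtained by listing $E_{u_1},\dots,E_{u_k}$ in this order. □

Graphs may have parallel edges. For a graph $G$, let $r_G$ be the rank function of its cycle matroid. Then $F(G)=P(r_G)$ is the convex hull of the forests. If $G$ is connected, let $S(G)$ be the convex hull of its spanning trees.

By the greedy theorem, $y\in S(G)$ minimizes $\pi\cdot y$ iff $y(X)=r_G(X)$ for every level set $X=\{e\mid\pi(e)\le\lambda\}$, and similarly for maximization. Consequently:

(1.1) A minimizer or maximizer of $\pi\cdot y$ over $S(G)$ remains one when $\pi$ is replaced by $\psi\circ\pi$, for any nondecreasing $\psi:\mathbb R\to\mathbb R$.

### 1.2. Network flow problems with tree constraints

Let $D=(V,\bar A)$ be a directed graph with integer capacities $c$ and integer costs $g$. A *flow* is a vector $f$ with $0\le f\le c$. Its boundary $\partial f(v)$ is the outflow at $v$ minus the inflow. The ordinary minimum-cost flow problem prescribes $\partial f$. We use the deterministic version [4] of the algorithm of [6].

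**Theorem 1.1 ([4]).** Consider a feasible minimum-cost flow problem with $m$ arcs, integer capacities and demands bounded by $K\ge2$, and integer costs bounded by $C\ge2$. An integral optimum can be found in $m^{1+o(1)}\log K\log C$ time.

In a *tree-flow problem*, we are given in addition:

- disjoint subsets $E_1,\dots,E_k$ of $V$, each identified with the nonempty edge set of a connected loopless graph $G_i$;
- nonzero integers $\delta_1,\dots,\delta_k$, of either sign;
- an integer $b(v)$ for each vertex $v$ outside $\bigcup_iE_i$.

A flow is *feasible* if its boundary belongs to
$$\Sigma=\{s\in\mathbb R^V\mid s|E_i\in\delta_iS(G_i)\ (1\le i\le k),\ \ s(v)=b(v)\text{ elsewhere}\}.\tag{1.2}$$
Let $\operatorname{opt}(g)$ be the minimum cost of a feasible flow. For such a problem, $m$ denotes an upper bound on $|V|+|\bar A|$. The integer $K\ge1$ bounds the capacities and the numbers $|\delta_i|$.

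**Lemma 1.2.** The polytope of feasible flows has integral extreme points.

**Proof:** Let $\mu$ be an integer-valued submodular function on $V$ with $\mu(\emptyset)=0$. Its base polyhedron is given by $s(X)\le\mu(X)$ $(X\subseteq V)$ and $s(V)=\mu(V)$. The theorem of Edmonds and Giles [9] states that the flows whose boundary lies in such a polyhedron form an integral polytope.

Now $S(G_i)$ is the base polyhedron of $r_{G_i}$, and $-S(G_i)$ is that of $X\mapsto r_{G_i}(E_i-X)-r_{G_i}(E_i)$. An integral point is the base polyhedron of a modular function. Taking positive integer multiples and a direct sum gives $\Sigma$. □

**Lemma 1.3.** Suppose that a feasible flow exists, and that $|g(a)|\le C$ for all $a$, where $C$ is a positive integer. There is an integral $\pi\in\mathbb R^V$ with $0\le\pi\le mC$ such that every flow $f$, feasible or not, satisfies
$$\pi\cdot\partial f-\min_{s\in\Sigma}\pi\cdot s\ \le\ g\cdot f-\operatorname{opt}(g).\tag{1.3}$$

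**Proof:** Let $f^*$ be optimal. By linear programming duality, there is a real vector $\pi$ such that

(i) $f^*$ minimizes $g\cdot f-\pi\cdot\partial f$ over all flows;

(ii) $\partial f^*$ minimizes $\pi\cdot s$ over $\Sigma$.

These two conditions imply (1.3). For each arc $a=(v,v')$, condition (i) says that $\pi(v)-\pi(v')\le g(a)$ if $f^*(a)<c(a)$, and that $\pi(v)-\pi(v')\ge g(a)$ if $f^*(a)>0$.

Replacing $\pi$ by $\lfloor\pi\rfloor$ preserves these inequalities. Next, sort the distinct values of $\pi$, shrink to $C$ each gap between consecutive values that exceeds $C$, and shift the least value to $0$. Each difference either is unchanged, or keeps its sign and still has absolute value at least $C$. Hence (i) is preserved again. Both changes preserve (ii), by (1.1). □

## 2. Lower-Truncated Transversal Polymatroids

### 2.1. Definitions

Let $B=(U,W;A)$ be a bipartite graph without isolated vertices, where $A\subseteq U\times W$. Let $\Gamma(X)$ be the set of neighbors of $X\subseteq U$. For integers $p>0$ and $d\ge0$ with $p|\Gamma(u)|\ge d$ for all $u\in U$, put
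$$P(p,d)=\{x\in\mathbb R_+^U\mid x(X)\le p|\Gamma(X)|-d\ \ (\emptyset\ne X\subseteq U)\}.\tag{2.1}$$
For a nonnegative integral vector $\alpha$, let $P(p,d;\alpha)=\{x\in P(p,d)\mid x\le\alpha\}$. These are the *lower-truncated transversal polymatroids* of [15] with integer data. The choice $\alpha(u)=p|\Gamma(u)|$ gives $P(p,d)$ itself. We call the polymatroid *admissible* if

(2.2) $d\le p$, or every vertex of $W$ has degree at most two.

Every box $\{x\mid0\le x\le\alpha\}$ is admissible: take $B$ to be a perfect matching, $d=0$, and $p$ large.

An *independent-flow problem* consists of a directed graph with integer capacities and costs, together with polymatroids $P_1,\dots,P_k$ on disjoint vertex sets $U_1,\dots,U_k$. Each $U_i$ is designated an entrance or an exit. A flow is *independent* if

- $\partial f|U_i\in P_i$ at each entrance;
- $-\partial f|U_i\in P_i$ at each exit;
- $\partial f=0$ at all other vertices.

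We seek an independent flow of minimum cost. Costs may be negative, so maximum-flow objectives are included. The *size* of the problem is the total number of vertices and arcs in the network and in the bipartite graphs.

The next lemma expresses admissible polymatroids by tree constraints. For $d\le p$, it is a fractional form of the known decomposition into forests and transversals; see Whiteley [19].

**Lemma 2.1.** For an admissible $P(p,d;\alpha)$, one can construct in $O(|A|)$ time a network with the following properties.

(i) It contains $U$ and a vertex $o$, and their boundaries are unrestricted. Each $u\in U$ meets just one arc $a_u$, which enters $u$.

(ii) The other vertices have constraints of the form (1.2), involving at most one graph, whose multiplier is $\delta=d$.

(iii) The vectors $(f(a_u))_{u\in U}$ of the flows satisfying these constraints are exactly the vectors of $P(p,d;\alpha)$.

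**Proof:** We first note how to make the edges of a loopless graph $G$, regarded as vertices of the network, supply an arbitrary vector of $dF(G)$. Form $G^+$ by joining a new vertex to every vertex of $G$. The projection of $S(G^+)$ to the old edges is $F(G)$. Impose the constraint $dS(G^+)$, and give each new edge an arc of capacity $d$ to $o$. If $d=0$, this part of the network is omitted.

In both cases below, we take a vertex $\bar u$ with $b(\bar u)=0$ for each $u\in U$, and let $a_u=(\bar u,u)$ have capacity $\alpha(u)$.

*Case 1: $d\le p$.* For each $u$, choose a spanning star $E_u$ on $\Gamma(u)$. Let $G$ be the graph on $W$ whose edge set $E$ is the disjoint union of these stars. Let $\kappa(X)$ be the number of components of the subgraph of $B$ induced by $X\cup\Gamma(X)$. Then
$$r_G\Big(\bigcup_{u\in X}E_u\Big)=|\Gamma(X)|-\kappa(X).$$
Adding (2.1) over these components shows that (2.1) is equivalent to
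$$x(X)\le p|\Gamma(X)|-d\kappa(X)=d\,r_G\Big(\bigcup_{u\in X}E_u\Big)+(p-d)|\Gamma(X)|\qquad(X\subseteq U).$$

Consider the direct sum of $d\,r_G$ on $E$ and the function on $A$ that counts right end vertices with weight $p-d$. Apply Lemma 1.1, grouping $E_u$ with the arcs at $u$. It follows that $x\in P(p,d)$ iff
$$x(u)=z(E_u)+\sum_wz'(u,w)\qquad(u\in U)$$
for some $z\in dF(G)$ and some $z'\in\mathbb R_+^A$ with $\sum_uz'(u,w)\le p-d$ for every $w$.

To express this, let $E$ supply $z$, and add arcs $(e,\bar u)$ of capacity $d$ for $e\in E_u$. Add the vertices $w\in W$ with $b(w)=0$. Finally, add arcs $(o,w)$ for $w\in W$ and $(w,\bar u)$ for $(u,w)\in A$, all of capacity $p-d$.

*Case 2: all degrees in $W$ are at most two.* Regard the set $W_2$ of vertices of $W$ of degree two as the edge set of a graph $G$ on $U$. Let $i(X)$ be the number of edges with both ends in $X$, and put $y(u)=p|\Gamma(u)|-d-x(u)$. Since $|\Gamma(X)|=\sum_{u\in X}|\Gamma(u)|-i(X)$, the inequalities of (2.1) become
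$$p\,i(X)\le d(|X|-1)+y(X)\qquad(\emptyset\ne X\subseteq U).$$
These are equivalent to $y\ge0$ together with
$$p|Y|\le d\,r_G(Y)+y(V(Y))\qquad(Y\subseteq W_2),\tag{2.3}$$
where $V(Y)$ is the set of ends of $Y$. In one direction, use singletons and add over the components of $Y$. In the other, take $Y$ to be the set of edges inside $X$.

Apply Lemma 1.1 to the direct sum of $d\,r_G$ and the function on the arcs at $W_2$ that gives the total $y$-weight of their left end vertices. Group each edge $w$ with its two arcs. Then (2.3) holds iff
$$p=z(w)+\sum_uz'(u,w)\qquad(w\in W_2)$$
for some $z\in dF(G)$ and some $z'\ge0$ with $\sum_wz'(u,w)\le y(u)$ for every $u$.

To express this, let $W_2$ supply $z$. For $w\in W_2$, add a vertex $\bar w$ with $b(\bar w)=-p$, an arc $(w,\bar w)$, and arcs $(\bar u,\bar w)$ for both ends $u$ of $w$. These arcs have capacity $p$. Finally, add arcs $(o,\bar u)$ of capacity $p|\Gamma(u)|-d$. □

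Attach this network at each entrance. At each exit, attach it with all arcs reversed and with $b$ and $\delta$ negated. Identify all the vertices $o$, and put $b=0$ on the original vertices. Boundaries sum to zero, so the other constraints force an integer value of $\partial f(o)$, which we take as $b(o)$. Thus an independent-flow problem with admissible polymatroids becomes a feasible tree-flow problem of linear size, with zero cost on the new arcs.

### 2.2. Theorems

Let $G$ be a connected loopless graph with $n$ vertices and edge set $E$, and let $T$ be a spanning tree. Fix an integer $h\ge1+\log_2n$, and put
$$\theta=\frac1{4h}.\tag{2.4}$$
We construct a network that approximates $S(G)$ near $\chi_T$.

The whole vertex set is the only *region* of level 1. Each region induces a subtree of $T$. Choose in it a *center* whose removal leaves components of at most half its size. These components are its *branches*, and they are regions of the next level. There are at most $h$ levels.

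Let $V_j$ be the set of vertices that lie in a region of level $j$ and are not its center. For $v\in V_j$, let $\operatorname{par}_j(v)$ be the neighbor of $v$ in $T$ toward that center, and let $t_j(v)$ be the tree edge joining them.

For $e\in E-T$, let $j(e)$ be the last level at which both ends of $e$ lie in one region. In that region, either one end is the center, or the two ends lie in different branches.

The network $N(T)$ has a source $e$ for each $e\in E$, a sink $t^*$ for each $t\in T$, and a vertex $[v,j]$ for each $j$ and each $v\in V_j$. Its arcs are

- $t\to t^*$, for $t\in T$;
- $e\to[v,j(e)]$, for $e\in E-T$ and each end $v$ of $e$ in $V_{j(e)}$;
- $[v,j]\to t_j(v)^*$, for $v\in V_j$;
- $[v,j]\to[\operatorname{par}_j(v),j]$, when both $v$ and $\operatorname{par}_j(v)$ belong to $V_j$.

All arcs have capacity one. Each vertex $[v,j]$ also has capacity one, which is enforced by splitting it in the usual way. The network can be built in $O(h|E|)$ time.

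Let $Q(T)$ be the set of supply vectors $y\in\mathbb R^E$ of those flows on $N(T)$ that are conserved at the vertices $[v,j]$ and bring exactly one unit to each sink.

**Theorem 2.1.** $S(G)\subseteq Q(T)$.

**Proof:** By convexity, it suffices to treat the characteristic vector of a spanning tree $T_0$. Label the vertices of $N(T)$ by vectors. A source or sink corresponding to an edge $\{v,v'\}$ gets $\chi_v-\chi_{v'}$, with either sign. The vertex $[v,j]$ gets $\chi_v-\chi_z$, where $z$ is the center of the region of $v$ at level $j$. The label of every vertex other than a sink is a linear combination of the labels of its out-neighbors.

Let $Z$ be a set of vertices meeting every path from the sources in $T_0$ to the sinks. The network is acyclic. By induction from the sinks, if every path from a vertex $q$ to the sinks meets $Z$, then the label of $q$ is spanned by the labels of $Z$.

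The $n-1$ labels of $T_0$ are linearly independent, so $|Z|\ge n-1$. Menger's theorem gives $n-1$ vertex-disjoint paths from $T_0$ to the sinks. They form the required flow. □

**Theorem 2.2.** Given a flow $\varphi$ on $N(T)$ showing that $y\in Q(T)$, one can generate in $O(h|E|)$ operations a random spanning tree $T'$ such that
$$\mathbb E[\chi_{T'}]=(1-\theta)\chi_T+\theta y.\tag{2.5}$$

**Proof:** Choose $j$ uniformly from $\{1,\dots,h\}$. For $v\in V_j$, let $\sigma(v)$ be the flow from $[v,j]$ to $t_j(v)^*$. Let $\omega(v)$ be the flow from $[v,j]$ to $[\operatorname{par}_j(v),j]$, or zero if this arc is absent. The inflow at $[v,j]$ is $\sigma(v)+\omega(v)\le1$.

(step 1) Scan $V_j$ from the centers outward. If $v$ has not been *called* by its parent, declare it a *top* with probability $\sigma(v)/(1-\omega(v))$, where $0/0$ is read as $0$. If $v$ is called or is a top, select one arc entering $[v,j]$, with probability proportional to its flow. If the selected arc comes from $[v',j]$, call $v'$.

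Inductively, $v$ is called with probability $\omega(v)$. It is therefore a top with probability $\sigma(v)$, and each arc entering $[v,j]$ is selected with probability equal to its flow. This continues the induction.

Following selected arcs backward from a top $v$, we descend within one branch to a vertex $a$, and then reach a non-tree edge $e=\{a,a'\}$ with $j(e)=j$. The tree paths from $v$ to $a$ obtained for different tops are vertex-disjoint.

(step 2) Toss an independent fair coin for each branch and each center of the regions of level $j$. Accept a path if the coin of its branch shows heads and the coin of the branch or center containing $a'$ shows tails.

These are different coins, so each path is accepted with probability $1/4$. Two paths that reach the same edge $e$ from opposite ends cannot both be accepted.

(step 3) For every accepted path, delete $t_j(v)$ from $T$ and insert $e$. Let $T'$ be the result.

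Consider one region of level $j$. The deletions split its subtree into a component containing the center and one component for each accepted top $v$. Since the paths are disjoint, the lower end $a$ of the path from $v$ lies in the component of $v$. The vertex $a'$ is the center, or lies in a branch showing tails, where nothing was deleted. Hence $a'$ lies in the component of the center.

The insertions therefore restore a spanning tree of the region. Regions of one level are vertex-disjoint subtrees of $T$, so $T'$ is a spanning tree of $G$.

A non-tree edge $e$ is inserted with probability $\theta$ times the total flow leaving it, which is $\theta y(e)$. A tree edge $t$ is deleted with probability $\theta$ times the total flow entering $t^*$ from the vertices $[v,j]$ of all levels, which is $\theta(1-y(t))$. This proves (2.5). □

For example, let $T$ be a path with two edges, and let $e,e'$ be two further edges joining its ends. The edges $e$ and $e'$ can be routed through opposite branches. Thus $\chi_{\{e,e'\}}\in Q(T)$, although $\{e,e'\}$ is a circuit. The coins in step 2 prevent the two exchanges from being made together.

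We return to a feasible tree-flow problem, and use a common $h=O(\log m)$ for all the graphs $G_i$. For a tuple $\mathbf T=(T_1,\dots,T_k)$ of spanning trees, let $R(\mathbf T)$ be the problem obtained by replacing each $S(G_i)$ in (1.2) by $Q(T_i)$. By Theorem 2.1, it is a relaxation.

It is also an ordinary minimum-cost flow problem with $O(m\log m)$ arcs. If $\delta_i<0$, attach $N(T_i)$ at $E_i$, with its capacities and demands multiplied by $|\delta_i|$. If $\delta_i>0$, do the same with all arcs reversed and with supplies in place of demands. In both cases, require conservation at $E_i$.

Given a solution of this flow problem, let $f$ be its restriction to $D$. *Resampling* means applying Theorem 2.2 to every $T_i$, with $y=(\partial f|E_i)/\delta_i$. We denote the resulting tuple by $\mathbf T'$. For integral solutions, all random choices amount to drawing uniform integers, which we count as unit operations.

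**Lemma 2.2.** For every integral cost vector $g$ with $|g(a)|\le C$, where $C$ is a positive integer, there is an integer-valued function $\Psi_g$ of $\mathbf T$ with $0\le\Psi_g\le m^2KC$ and the following property. For every $\mathbf T$ and every feasible solution $f$ of $R(\mathbf T)$, resampling gives
$$\mathbb E[\Psi_g(\mathbf T')]\le(1-\theta)\Psi_g(\mathbf T)+\theta\,(g\cdot f-\operatorname{opt}(g)).\tag{2.6}$$
In particular, if $\Psi_g(\mathbf T)=0$, then every feasible solution $f$ of $R(\mathbf T)$ satisfies $g\cdot f\ge\operatorname{opt}(g)$.

**Proof:** Take $\pi$ from Lemma 1.3. Let $s(\mathbf T)$ be the point of $\Sigma$ that equals $\delta_i\chi_{T_i}$ on each $E_i$, and define
$$\Psi_g(\mathbf T)=\pi\cdot s(\mathbf T)-\min_{s\in\Sigma}\pi\cdot s.$$
The minimum is attained at a tuple of trees. Hence $\Psi_g(\mathbf T)$ is an integer between $0$ and $mC\sum_i|\delta_i||T_i|\le m^2KC$.

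By Theorem 2.2, $\mathbb E[s(\mathbf T')]=(1-\theta)s(\mathbf T)+\theta\,\partial f$. Thus (2.6) follows from (1.3). The last assertion holds because the left side of (2.6) is nonnegative. □

The functions $\Psi_g$ are never computed. Inequality (2.6) holds for every $g$, whatever cost was used to choose $f$. We shall apply it to many cost vectors at once.

**Theorem 2.3.** Consider an independent-flow problem of size $m$ whose polymatroids are admissible and whose data are integers of absolute value at most $K$. Let $0<\eta\le1/2$. A randomized algorithm returns an integral independent flow of minimum cost with probability at least $1-\eta$.

The algorithm solves $O(\log m\cdot\log(mK/\eta))$ ordinary minimum-cost flow problems. Each has $O(m\log m)$ arcs and integer data bounded by a polynomial in $mK/\eta$, and each is accompanied by $O(m\log m)$ further operations. If $K$ and $1/\eta$ are polynomially bounded in $m$, the total time is $m^{1+o(1)}$.

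**Proof:** Pass to the tree-flow problem of §2.1, and let $m$ and $K$ now refer to that problem. This increases $m$ by a constant factor and $K$ by a factor $O(m)$. The algorithm is as follows, with $\tau$ specified below.

(step 1) Put $L=\lceil2mK/\eta\rceil$. Choose $\xi(a)\in\{1,\dots,L\}$ uniformly and independently for each arc, and put $\tilde g=(mKL+1)g+\xi$. Choose $\mathbf T$ arbitrarily.

(step 2) Repeat $\tau$ times: find an integral optimum of $R(\mathbf T)$ for the cost $\tilde g$, and resample $\mathbf T$.

(step 3) Return an integral optimum of $R(\mathbf T)$ for the cost $\tilde g$.

*Isolation.* We use the standard argument of [17], [16]. Fix an arc $a$ and all other coordinates of $\xi$. As a function of a real variable $\xi(a)$, the value $\operatorname{opt}(\tilde g)$ is concave and piecewise linear. By Lemma 1.2, its slopes are integers in $[0,K]$, so it has at most $K$ breakpoints. Two optima can differ on $a$ only if $\xi(a)$ is a breakpoint.

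Hence, with probability at least $1-mK/L\ge1-\eta/2$, the tree-flow problem has a unique optimum $f^*$ for $\tilde g$. Condition on such a choice of $\xi$. The flow $f^*$ is integral. It is also optimal for $g$, because extreme points are integral and $|\xi\cdot(f-f^*)|\le mKL$ for every flow $f$.

*Convergence.* For each arc $a$, define two cost vectors
$$g_a^+=K\tilde g+\chi_a,\qquad g_a^-=K\tilde g-\chi_a.$$
Every extreme point $f\ne f^*$ of the tree-flow problem satisfies $\tilde g\cdot(f-f^*)\ge1$ and $|f(a)-f^*(a)|\le K$. So $f^*$ is optimal for both $g_a^+$ and $g_a^-$.

Now let $f$ be any optimum of $R(\mathbf T)$ for $\tilde g$. Since $R(\mathbf T)$ is a relaxation, $\tilde g\cdot f\le\tilde g\cdot f^*$. Therefore
$$g_a^\pm\cdot f-\operatorname{opt}(g_a^\pm)\le\pm(f(a)-f^*(a)).\tag{2.7}$$
Put $\Phi=\sum_a(\Psi_{g_a^+}+\Psi_{g_a^-})$. When we add the inequalities (2.6), the right sides of (2.7) cancel in pairs. We obtain
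$$\mathbb E[\Phi(\mathbf T')]\le(1-\theta)\Phi(\mathbf T).$$

With $C=K\max_a|\tilde g(a)|+1$, the function $\Phi$ takes integer values in $[0,2m^3KC]$. Choose
$$\tau=\lceil\theta^{-1}\ln(4m^3KC/\eta)\rceil=O(\log m\cdot\log(mK/\eta)).$$
By Markov's inequality, $\Phi(\mathbf T)=0$ after step 2 with probability at least $1-\eta/2$.

*Exactness.* Suppose that $\Phi(\mathbf T)=0$, and let $f$ be the flow returned in step 3. By the last assertion of Lemma 2.2, the left side of (2.7) is nonnegative for every arc and both signs. Hence $f=f^*$.

The complexity bounds follow from Theorems 1.1 and 2.2. □

## 3. Optimization Problems for Several Lower-Truncated Transversal Polymatroids

In this section, $m$ is the total size of the bipartite graphs. "With high probability" means with probability at least $1-m^{-c_0}$, for any prescribed constant $c_0$.

### 3.1. Intersections and sums

**Theorem 3.1.** Let $P_1,\dots,P_k$ be admissible polymatroids on the same set $U$, possibly given by different bipartite graphs and parameters. Let $z_1,\dots,z_k$ be weight vectors, and let $1\le j<k$. Suppose that all data are integers polynomially bounded in $m$. Then an integral maximizer of $\sum_iz_i\cdot x_i$ subject to
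$$x_i\in P_i\ \ (1\le i\le k),\qquad x_1+\dots+x_j=x_{j+1}+\dots+x_k$$
can be found with high probability in $m^{1+o(1)}$ time.

**Proof:** Place $P_i$ on a copy $U_i$ of $U$. It is an entrance if $i\le j$ and an exit otherwise. For $u\in U$, take arcs $(u_i,u)$ for $i\le j$ and $(u,u_i)$ for $i>j$. Give the arc at $u_i$ the cost $-z_i(u)$ and the capacity $\alpha_i(u)$, where $\alpha_i$ is the reduction vector of $P_i$. Apply Theorem 2.3. □

For $k=2$, this is the weighted intersection problem. If moreover $P_2$ is a large box, it is the problem of finding a maximum-weight independent vector or a base, treated in Theorems 3.1 and 3.2 of [15]. If $j=k-1$ and $P_k$ is the unit box, we obtain a maximum-weight independent set of a union of different matroids, together with its decomposition.

### 3.2. The principal partition

Let $\rho_1,\rho_2$ be the rank functions of two polymatroids $P_1,P_2$ on $U$. Put
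$$\nu=\min_{X\subseteq U}\{\rho_1(X)+\rho_2(U-X)\},$$
and let $\mathcal L$ be the family of minimizers. It is closed under union and intersection.

The *principal partition of the pair* consists of the least member $U^-$ of $\mathcal L$, the complement $U^+$ of its greatest member, and the classes of remaining elements that no member separates. These classes are ordered by declaring $v\preceq u$ if every member containing $u$ contains $v$. The partition in Theorem 3.3 of [15] is the case in which $P_2$ is a box.

**Theorem 3.2.** For two admissible polymatroids with polynomially bounded integer data, the principal partition of the pair can be found with high probability in $m^{1+o(1)}$ time. Its partial order is returned as the reachability relation of a directed graph with $O(m\log m)$ arcs.

**Proof:** Take the network of Lemma 2.1 for $P_1$, with arcs $a_u$, and the reversed network for $P_2$, with arcs $a_u'$. Identify both copies of $U$ and both vertices $o$ to a single vertex $o$. In the resulting tree-flow problem, the vectors $x_1=(f(a_u))_u$ and $x_2=(f(a_u'))_u$ range independently over $P_1$ and $P_2$.

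For $X\subseteq U$, let $g_X$ be the cost vector defined by $g_X\cdot f=-x_1(X)-x_2(U-X)$. Then
$$\operatorname{opt}(g_X)=-\rho_1(X)-\rho_2(U-X).$$

In each round, find a feasible solution of $R(\mathbf T)$ with $x_1=x_2=x$ that maximizes $x(U)$, and resample. This is an ordinary flow problem: let $a_u$ end, and $a_u'$ begin, at a new vertex $u$ with zero boundary. We call this the *linked network*.

The intersection theorem and Theorem 2.1 give $x(U)\ge\nu$. Hence $g_X\cdot f\le\operatorname{opt}(g_X)$ for every $X\in\mathcal L$. By (2.6), the expectation of $\Psi_{g_X}$ is multiplied by at most $1-\theta$ in every round.

Let $\mathcal L_0$ consist of $U^-$ and, for each $u\notin U^+$, the least member of $\mathcal L$ containing $u$. It has at most $|U|+1$ members, and every member of $\mathcal L$ is a union of one or more of them. After $O(\log^2m)$ rounds, with high probability $\Psi_{g_X}(\mathbf T)=0$ for all $X\in\mathcal L_0$. Assume this, and solve the linked network once more, obtaining $f$.

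By Lemma 2.2, $x(U)=\nu$, and $f$ is optimal in $R(\mathbf T)$ for every $g_X$ with $X\in\mathcal L_0$. Let $\mathcal L'$ be the family of all $X$ such that $f$ is optimal in $R(\mathbf T)$ for $g_X$. For such an $X$, the relaxation gives $\operatorname{opt}(g_X)\ge g_X\cdot f=-\nu$, so $X\in\mathcal L$. Thus
$$\mathcal L_0\subseteq\mathcal L'\subseteq\mathcal L.\tag{3.1}$$

Let $J$ be the residual graph of the solution in the linked network, with $o$ split into a vertex $s$ on the side of $P_1$ and a vertex $t$ on the side of $P_2$. Identifying $U\cup\{s,t\}$ to one vertex turns $J$ into the residual graph for $R(\mathbf T)$.

Only arcs at $o$ have nonzero $g_X$-cost. A simple residual cycle through $o$ corresponds to a path or cycle of $J$ that meets $U\cup\{s,t\}$ only at its ends. It stays on one side. On either side, if it goes from $v$ to $v'$, its cost is
$$\chi_{X\cup\{t\}}(v)-\chi_{X\cup\{t\}}(v').$$
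A flow is optimal iff it has no negative residual cycle. Hence:

(3.2) $X\in\mathcal L'$ iff $J$ has no directed path from $(U-X)\cup\{s\}$ to $X\cup\{t\}$.

The family described by (3.2) is closed under union. By (3.1), it follows that $\mathcal L'=\mathcal L$.

Consequently, $U^-$ consists of the elements that can reach $t$, and $U^+$ of those reachable from $s$. The other classes are the intersections of the remaining elements with the strongly connected components of $J$. Among these elements, $v\preceq u$ iff $v$ can reach $u$. □

## 4. Applications to Graphs

For a graph with edge set $E$, consider the bipartite graph with the edges on the left, the vertices on the right, and the incidences as arcs. By Nash-Williams' forest theorem [15, Theorem 4.1], the integral points of $P(k,k;\chi_E)$ are the characteristic vectors of the unions of $k$ forests. This polymatroid satisfies the first alternative of (2.2). Exchanging the two sides gives polymatroids that satisfy the second. We use one of each kind.

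### 4.1. Cycle matroids of two graphs

**Theorem 4.1.** Let $G_1,G_2$ be graphs without isolated vertices on the same edge set $E$. Let the edge weights and $k,l\ge1$ be integers polynomially bounded in $|E|$. A maximum-weight set of each of the following kinds can be found with high probability in $|E|^{1+o(1)}$ time:

(i) a set that is both a union of $k$ forests of $G_1$ and a union of $l$ forests of $G_2$;

(ii) a set $I_1\cup I_2$, where $I_1$ is a union of $k$ forests of $G_1$ and $I_2$ is a union of $l$ forests of $G_2$.

For $k=l=1$, the algorithm can be made always correct, with expected time $|E|^{1+o(1)}$.

**Proof:** Apply Theorem 3.1 to $P(k,k;\chi_E)$ for $G_1$ and $P(l,l;\chi_E)$ for $G_2$. For (i), put them on opposite sides. For (ii), put them on the same side, with the unit box on the other.

If $k=l=1$, every multiplier $\delta_i$ is $\pm1$. The integral flow returned in step 3 of Theorem 2.3 is then feasible iff each $(\partial f|E_i)/\delta_i$ is the characteristic vector of a spanning tree. This can be checked in linear time. A feasible output is optimal for $\tilde g$, because it solves a relaxation, and hence it is optimal for $g$. Repeat the algorithm until the check succeeds. □

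Part (i) includes the weighted intersection of two cycle matroids. Part (ii) concerns the sum of the rank functions of two graphs, which is discussed at the end of [15].

### 4.2. Orientations of graphs

Nash-Williams [18] proved that every $2k$-edge-connected graph has a $k$-arc-connected orientation. Bhalgat and Hariharan [2] find one in $\tilde O(k^4|V|+|E|)$ time. The next theorem uses $p=1$ and $d=k$, and its bound does not depend on $k$.

**Theorem 4.2.** Let $G=(V,E)$ be loopless and $2k$-edge-connected, with $k\ge1$ and $|V|\ge2$. Let $z(v)$ $(v\in V)$ be polynomially bounded integers. A $k$-arc-connected orientation minimizing $\sum_vz(v)\operatorname{indeg}(v)$ can be found with high probability in $|E|^{1+o(1)}$ time.

**Proof:** Fix $r\in V$, and consider $P(1,k)$ for the incidence graph with $U=V-\{r\}$ and $W=E$. Thus $\Gamma(X)$ is the set of edges meeting $X$.

Let $x_1$ and $x_2$ be the in-degree and out-degree vectors on $U$ of an orientation. The numbers of arcs leaving and entering $X\subseteq U$ are $|\Gamma(X)|-x_1(X)$ and $|\Gamma(X)|-x_2(X)$, respectively. So the orientation is $k$-arc-connected iff
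$$x_1,x_2\in P(1,k),\qquad x_1+x_2=\deg|U.\tag{4.1}$$

Conversely, let $x_1,x_2$ be an integral solution of (4.1), and put $x_1(r)=|E|-x_1(U)\ge0$. By Hall's theorem, $x_1$ is an in-degree vector if, for each $X\subseteq V$, at least $x_1(X)$ edges meet $X$. For $X\subseteq U$, this follows from (4.1). For $X=V-Y$ with $Y\subseteq U$, it follows from
$$x_1(Y)=\deg(Y)-x_2(Y)\ge\deg(Y)-|\Gamma(Y)|,$$
since the right side counts the edges inside $Y$. One maximum flow then gives the orientation.

It remains to minimize $\sum_{u\in U}(z(u)-z(r))x_1(u)$ subject to (4.1). Apply Theorem 3.1 with $P_1=P_2=P(1,k)$ on one side and the box $0\le x_3\le\deg|U$ on the other. Use the weights
$$z_1(u)=z(r)-z(u),\qquad z_2(u)=0,\qquad z_3(u)=1+\sum_{v\in U}|z(v)-z(r)|\deg(v).$$
System (4.1) is solvable by [18], so these weights force $x_3=\deg|U$ in every integral optimum. □

## Concluding Remarks

For admissible lower-truncated transversal polymatroids with polynomially bounded integer data, the general independent-flow problem costs only $O(\log^2m)$ ordinary minimum-cost flow computations. Up to subpolynomial factors, it is therefore no more expensive than the greedy-type problems.

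Two limitations remain. First, the algorithms are randomized. Apart from the last assertion of Theorem 4.1, we claim only Monte Carlo guarantees.

Second, condition (2.2) excludes the case in which $d>p$ and some right vertex has degree three or more. In particular, it excludes the $(2,3)$-matroid of plane skeletal structures. The convergence argument needs only the containment of Theorem 2.1 and the exact expectation of Theorem 2.2. Analogues of those two theorems for bases of the $(2,3)$-matroid, with comparable size, running time and $\theta$, would extend Theorem 2.3 to that matroid. We do not know an analogue of Theorem 2.2.
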